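\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,cite}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}

\def\K{\mathcal{K}}
\def\R{\mathbb{R}}
\def\Diag{{\rm Diag}}

\title{Dimension-free Stability of Spectral Operators and Norm Cone Projections in Orthogonally Invariant Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small
\textbf{Abstract.} The projection onto an orthogonally invariant norm cone is a spectral operator: it applies a permutation-equivariant map to the vector of eigenvalues. We determine how the stability of such a map passes to matrices when input and output errors are measured by two arbitrary symmetric gauge functions. If the vector map has modulus of continuity $\omega$, then the spectral operator has modulus at most $C\omega^*(\gamma\,\cdot)$, where $\omega^*(\delta)=\delta\int_\delta^\infty\omega(t)t^{-2}dt$, $\gamma$ is the Hardy constant of the input gauge and $C$ is absolute. No separability, convexity, differentiability or eigenvalue gap is assumed. This extends the Aleksandrov--Peller theorem from functions of one matrix to all spectral operators. The transform $\omega^*$ is optimal for every concave modulus. For every input gauge, the best constant for the transfer of $\alpha$-H\"older continuity, $0<\alpha<1$, has exact order $\gamma^\alpha$. The results are applied to projections onto norm cones.
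}
\end{center}

\section{Introduction}
Let $\mathbb S^m$ be the space of real symmetric matrices of order $m$, and let $\lambda(A)$ list the eigenvalues of $A\in\mathbb S^m$ in nonincreasing order. A symmetric gauge function $\vartheta$ on $\R^m$ defines the orthogonally invariant norm $\|A\|_\vartheta=\vartheta(\lambda(A))$ and the cone
$$
\K=\{(A,t)\in\mathbb S^m\times\R:\|A\|_\vartheta\le t\}.
$$
Zhang, Zhang and Zhang (2023) \cite{ZZZ} studied this cone as a step towards the perturbation analysis of the problem
\begin{equation}\label{P}
\min\ f(z)\quad{\rm s.t.}\quad c(z)\in\K .
\end{equation}
They reduced the projection $\Pi_\K$ to the projection onto ${\rm epi}\,\vartheta$ and computed its derivatives. For fixed $t$, the matrix part of $\Pi_\K(A,t)$ has the form
\begin{equation}\label{G}
G(A)=P\,\Diag\big(g(\lambda(A))\big)P^T,\qquad A=P\,\Diag(\lambda(A))P^T,
\end{equation}
where $P$ is orthogonal and $g$ commutes with permutations. Such a map is a spectral operator in the sense of Ding, Sun, Sun and Toh \cite{DSST18,DSST20}. Proximal maps and gradients of spectral functions are further examples. Typically each component of $g$ depends on all the eigenvalues.

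It is known that $G$ inherits local Lipschitz continuity, differentiability and semismoothness from $g$ \cite{DSST18,DSST20}. For Lipschitz constants in the Frobenius norm, see Carlsson (2021) \cite{Carlsson}. In Problem (\ref{P}), however, errors are naturally measured in other norms, such as $\|\cdot\|_\vartheta$, its dual, or the spectral norm. Passing through the Frobenius norm then costs powers of $m$.

For other norms there is a deep theory in the separable case $g(u)=(h(u_1),\ldots,h(u_m))$, where $G(A)=h(A)$. Aleksandrov and Peller (2010) \cite{AP1} proved that if $h$ has modulus of continuity $\omega$, then, in the spectral norm,
\begin{equation}\label{AP}
\|h(A)-h(B)\|\le C\omega^*(\|A-B\|),\qquad \omega^*(\delta)=\delta\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt .
\end{equation}
In \cite{AP2} they showed that an $\alpha$-H\"older function is $\alpha$-H\"older from the Schatten $p$-norm to the Schatten $p/\alpha$-norm when $p>1$, and that this fails for $p=1$. They treated other ideals by means of Ces\`aro averages of singular values. Potapov and Sukochev (2011) \cite{PS} proved that Lipschitz functions are Lipschitz in the Schatten $p$-norm for $1<p<\infty$. Particular maps between unit spheres were studied by Ricard \cite{Ricard} and Ch\'avez-Dom\'{\i}nguez \cite{CD}.

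Does every stability estimate for a general $g$ have a matrix counterpart? Our main result, Theorem \ref{th:main}, states that for any two symmetric gauge functions $\psi$ and $\varphi$,
\begin{equation}\label{intro}
\varphi(g(u)-g(v))\le\omega(\psi(u-v))\ \ \forall u,v
\quad\Longrightarrow\quad
\|G(A)-G(B)\|_\varphi\le C\omega^*\big(\gamma(\psi)\|A-B\|_\psi\big).
\end{equation}
Here $C$ is absolute and $\gamma(\psi)$ is the constant in Hardy's inequality for $\psi$. It equals $1$ for the spectral norm and is at most $p/(p-1)$ for the Schatten $p$-norm. We also prove that neither $\omega^*$ nor $\gamma(\psi)$ can be improved. In particular, H\"older estimates transfer with constants independent of $m$ exactly when the Hardy constants of the input gauges are bounded. To our knowledge, no general estimate of the form (\ref{intro}) was available for nonseparable $g$.

On the matrices with a given spectrum, $G$ does coincide with a scalar function $h$, but the modulus of $h$ records only the effect of exchanging one pair of eigenvalues. If $g$ is $\alpha$-H\"older from $l_p$ to $l_p$, for example, then using this modulus in \cite{AP2} loses a factor $m^{(1-\alpha)/p}$. We therefore record the effect of exchanging $j$ disjoint pairs, for each $j$, and prove a majorization for commutators in terms of these quantities (Theorem \ref{th:maj}). The dyadic strategy and the role of Ces\`aro averages come from \cite{AP1,AP2}. We replace the convolutions used there by local medians, a device familiar in harmonic analysis (see \cite{Lerner}), because deviations from medians can be detected by permutations.

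Section \ref{S2} collects notation and standard facts. Section \ref{S3} proves the majorization and the transfer theorem, with a version for rectangular matrices. Section \ref{S4} proves optimality. Section \ref{S5} returns to the norm cone, and Section \ref{S6} contains closing remarks.

\section{Preliminaries}\label{S2}
A symmetric gauge function, or gauge, is a norm on $\R^m$ that is invariant under permutations and sign changes of the coordinates. For a real or complex matrix $M$ of order $m$, let $\sigma(M)$ be the nonincreasing vector of singular values, with $\sigma_j(M)=0$ for $j>m$. We write
$$
\|M\|_\psi=\psi(\sigma(M)),\qquad \|M\|=\sigma_1(M),\qquad \|M\|_{(r)}=\sum_{j=1}^r\sigma_j(M),\qquad [M,U]=MU-UM .
$$
The letter $\pi$ denotes a permutation matrix, and $e_1,\ldots,e_m$ are the coordinate vectors. Absolute values and powers of vectors are taken entrywise. For nonnegative vectors, $u\prec_w v$ means that for every $r$ the sum of the $r$ largest entries of $u$ is at most that of $v$. The letter $C$ denotes an absolute constant, and $C_\alpha,c_\alpha$ denote positive constants depending only on $\alpha$. Their values may change from line to line.

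The following facts are standard; see \cite[Chapters II--IV]{Bhatia}.
\begin{lemma}\label{lem:std}
Let $\psi$ be a gauge.
\begin{itemize}
\item[{\rm (i)}] If $u\prec_w v$, then $\psi(u)\le\psi(v)$. For $q\ge1$, the function $u\mapsto\psi(|u|^q)^{1/q}$ is a gauge.
\item[{\rm (ii)}] For $i,j\ge0$,
$$
\sigma_{i+j+1}(M+M')\le\sigma_{i+1}(M)+\sigma_{j+1}(M'),\qquad
\sigma_{i+j+1}(MM')\le\sigma_{i+1}(M)\sigma_{j+1}(M').
$$
\item[{\rm (iii)}] For $A,B\in\mathbb S^m$, $\psi(\lambda(A)-\lambda(B))\le\|A-B\|_\psi$. The same holds for the singular values of $m\times n$ matrices, $m\le n$.
\end{itemize}
\end{lemma}
Since singular values are nonincreasing, for every integer $K\ge1$ we have
\begin{equation}\label{dil}
\|M\|_{(r)}\le K\sum_{j=1}^r\sigma_{K(j-1)+1}(M).
\end{equation}
For $X\in\mathbb S^m$ and $\xi\in\R$, the identity $[e^{{\rm i}\xi X},U]={\rm i}\int_0^\xi e^{{\rm i}tX}[X,U]e^{{\rm i}(\xi-t)X}dt$ gives
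\begin{equation}\label{duh}
\|[e^{{\rm i}\xi X},U]\|_{(r)}\le|\xi|\,\|[X,U]\|_{(r)} .
\end{equation}

\begin{definition}
For $s_1\ge\cdots\ge s_m\ge0$, put $\bar s_j=(s_1+\cdots+s_j)/j$. The Hardy constant $\gamma(\psi)$ is the maximum of $\psi(\bar s)/\psi(s)$ over all such nonzero $s$.
\end{definition}
The numbers $\bar s_j$ are nonincreasing and the numbers $j\bar s_j$ are nondecreasing. One has $\gamma(\psi)\ge1$ and
$$
\gamma(l_\infty)=1,\qquad \gamma(l_p)\le\frac p{p-1}\quad(1<p<\infty),\qquad\gamma(l_1)=1+\frac12+\cdots+\frac1m .
$$

\begin{definition}
Let $\Omega\subset\R^m$ be invariant under permutations. A map $g:\Omega\to\R^m$ is equivariant if $g(\pi u)=\pi g(u)$ for all $u$ and $\pi$. Its spectral operator $G$ is defined by (\ref{G}) for $\lambda(A)\in\Omega$.
\end{definition}
If $u_a=u_b$, then $g_a(u)=g_b(u)$, so $G(A)$ does not depend on the choice of $P$. Moreover $G(\Diag\,u)=\Diag\,g(u)$. Hence any modulus of continuity of $G$ is one of $g$.

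For a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, put
$$
\omega^*(\delta)=\int_1^\infty\omega(u\delta)\,\frac{du}{u^2}\in[0,\infty].
$$
This agrees with (\ref{AP}) for $\delta>0$. The function $\omega^*$ is nondecreasing, and
\begin{equation}\label{star}
\omega\le\omega^*,\qquad \omega^*(c\delta)\le c\,\omega^*(\delta)\quad(c\ge1).
\end{equation}
If $\omega(t)=t^\alpha$ with $0<\alpha<1$, then $\omega^*(\delta)=\delta^\alpha/(1-\alpha)$.

\section{Stability of Spectral Operators}\label{S3}
In the first three subsections we fix arbitrary $x,y\in\R^m$ and an orthogonal matrix $U$, and we write
$$
X=\Diag\,x,\qquad Y=\Diag\,y,\qquad s=\sigma([X,U]).
$$

\subsection{Matching Moduli}
\begin{definition}
For $1\le j\le m$ and $d\ge0$, the matching modulus $w_j(d)$ is the largest $w$ for which there are $j$ disjoint pairs $\{a,b\}$ of distinct indices, each satisfying
$$
|x_a-x_b|\le d,\qquad|y_a-y_b|\ge w .
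$$
We set $w_j(d)=0$ if there are no $j$ disjoint pairs with $|x_a-x_b|\le d$.
\end{definition}
Thus $w_j(d)$ is nonincreasing in $j$ and nondecreasing in $d$. Given gauges $\psi$ and $\varphi$, define
\begin{equation}\label{orb}
\omega_{x,y}(t)=\max\{\varphi(\pi y-y):\ \psi(\pi x-x)\le t\}.
\end{equation}
The next lemma shows that one permutation can test the matching moduli at many scales at once.

\begin{lemma}\label{lem:match}
If $t_1\ge\cdots\ge t_m\ge0$, then $\varphi\big(w_1(t_1),\ldots,w_m(t_m)\big)\le\omega_{x,y}(2\psi(t))$.
\end{lemma}
\begin{proof}
The numbers $v_j=w_j(t_j)$ are nonincreasing. For $i=1,2,\ldots$, as long as $2i-1\le m$ and $v_{2i-1}>0$, we choose a pair $\{a_i,b_i\}$, disjoint from the earlier ones, such that
\begin{equation}\label{pairs}
|x_{a_i}-x_{b_i}|\le t_{2i-1}\le t_i,\qquad |y_{a_i}-y_{b_i}|\ge v_{2i-1}.
\end{equation}
This is possible because $2i-1$ disjoint pairs satisfy (\ref{pairs}), and only $2i-2$ indices have been used. Let $\pi$ exchange $a_i$ and $b_i$ for every $i$. Then $\psi(\pi x-x)\le2\psi(t)$. The nonincreasing rearrangement of $|\pi y-y|$ dominates $(v_1,v_1,v_3,v_3,\ldots)$, and hence $v$.
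\end{proof}

A median of $(y_a)_{a\in I}$ is a number $c$ such that $y_a>c$ for at most half of the indices in $I$, and $y_a<c$ for at most half of them.

\begin{lemma}\label{lem:med}
Let $I_\nu$ be disjoint index sets such that $|x_a-x_b|\le d$ whenever $a,b\in I_\nu$, and let $c_\nu$ be a median of $(y_a)_{a\in I_\nu}$. Then the total number of indices $a\in I_\nu$, over all $\nu$, with $|y_a-c_\nu|>w_j(d)$ is at most $2(j-1)$.
\end{lemma}
\begin{proof}
Within each $I_\nu$, the indices with $y_a>c_\nu$ can be given distinct partners $b$ with $y_b\le c_\nu$. If $j$ indices satisfied $y_a-c_\nu>w_j(d)$, the resulting pairs would contradict the definition of $w_j(d)$. The other sign is treated in the same way.
\end{proof}

\subsection{A Dyadic Decomposition of $[Y,U]$}
Fix, once and for all, a real $C^\infty$ function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}\chi(t-n)^2=1$. For $k,n\in\mathbb Z$, let
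$$
I_{k,n}=\{a:\ |2^{-k}x_a-n|<1\},
$$
and let $c_{k,n}$ be a median of $(y_a)_{a\in I_{k,n}}$, or $0$ if this set is empty. Define
$$
H_k=\sum_n c_{k,n}\,\chi(2^{-k}X-nI)^2,\qquad L_k=[Y-H_k,U],\qquad M_k=[H_k-H_{k+1},U].
$$
The medians are bounded and $\chi(0)^2=1$, so $H_k-c_{k,0}I\to0$ as $k\to+\infty$. Telescoping gives
\begin{equation}\label{tele}
[Y,U]=L_k+\sum_{i\ge k}M_i\qquad\mbox{for every }k\in\mathbb Z .
\end{equation}

\begin{proposition}\label{prop:dyad}
Let $K=100$. For all $k\in\mathbb Z$ and $1\le j\le m$,
\begin{align}
\sigma_{K(j-1)+1}(L_k)&\le2\,w_j(2^{k+1}),\label{Lk}\\
\sigma_{K(j-1)+1}(M_k)&\le C\,2^{-k}\bar s_j\,w_j(2^{k+2}).\label{Mk}
\end{align}
\end{proposition}
\begin{proof}
The $a$-th diagonal entry of $Y-H_k$ is a convex combination of the numbers $y_a-c_{k,n}$ with $a\in I_{k,n}$. The sets $I_{k,n}$ with $n$ of a fixed parity are disjoint. By Lemma \ref{lem:med}, at most $4(j-1)$ entries of $Y-H_k$ exceed $w_j(2^{k+1})$ in absolute value. Lemma \ref{lem:std}(ii) now gives (\ref{Lk}).

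For (\ref{Mk}), put $\eta_l(t)=\chi(t-l)\chi(t/2)$, which is identically zero for integers $|l|>2$. Multiplying the two partitions of unity, we obtain
$$
H_k-H_{k+1}=\sum_{l=-2}^2\ \sum_{n}(c_{k,2n+l}-c_{k+1,n})\,\eta_l(2^{-k}X-2nI)^2 .
$$
Divide the terms into ten groups according to $l$ and the parity of $n$, and fix one group. Write it as $\sum_nb_nZ_n^2$, where $b_n=c_{k,2n+l}-c_{k+1,n}$ and $Z_n=\eta_l(2^{-k}X-2nI)$. Within the group, the sets $I_{k+1,n}$ are disjoint, and so are the sets $I_{k,2n+l}$. The matrix $Z_n$ is a diagonal contraction supported in $I_{k,2n+l}\cap I_{k+1,n}$.

Let $O$ be the diagonal matrix equal to $b_n$ on the support of $Z_n$, for each $n$, and to zero elsewhere. Then
\begin{equation}\label{fact}
\Big[\sum_nb_nZ_n^2,\,U\Big]=OT+T'O,\qquad T=\sum_nZ_n[Z_n,U],\qquad T'=\sum_n[Z_n,U]Z_n .
\end{equation}
For $a$ in the support of $Z_n$ we have $|b_n|\le|y_a-c_{k,2n+l}|+|y_a-c_{k+1,n}|$. Two applications of Lemma \ref{lem:med} yield
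\begin{equation}\label{O}
\sigma_{4(j-1)+1}(O)\le2\,w_j(2^{k+2}).
\end{equation}
Write $\eta_l(t)=\int\widehat\eta_l(\xi)e^{{\rm i}\xi t}d\xi$, where $\widehat\eta_l$ is a Schwartz function. Then
$$
T=\int\widehat\eta_l(\xi)\Big(\sum_ne^{-2{\rm i}n\xi}Z_n\Big)\big[e^{{\rm i}2^{-k}\xi X},U\big]\,d\xi .
$$
The sum in parentheses is a contraction, because the $Z_n$ have disjoint supports. By (\ref{duh}),
$$
j\,\sigma_j(T)\le\|T\|_{(j)}\le2^{-k}j\bar s_j\int|\xi\,\widehat\eta_l(\xi)|\,d\xi .
$$
So $\sigma_j(T)\le C2^{-k}\bar s_j$, and likewise for $T'$. By (\ref{O}) and Lemma \ref{lem:std}(ii), the singular values of index $5(j-1)+1$ of $OT$ and of $T'O$ are at most $C2^{-k}\bar s_jw_j(2^{k+2})$. By (\ref{fact}), $M_k$ is a sum of twenty such matrices, and (\ref{Mk}) follows.
\end{proof}

\subsection{A Majorization for Commutators}
The following inequality involves no gauge. All upper bounds in Theorem \ref{th:main} come from it.

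\begin{theorem}\label{th:maj}
Suppose that $s=\sigma([X,U])\ne0$, and put
$$
W_j=\int_1^\infty w_j(u\bar s_j)\,\frac{du}{u^2},\qquad j=1,\ldots,m .
$$
Then $\sigma([Y,U])\prec_w C\,W$.
\end{theorem}
\begin{proof}
Fix $r\le m$. We must show that $\|[Y,U]\|_{(r)}\le C\sum_{j\le r}W_j$. The natural place to cut the sum (\ref{tele}) depends on which singular value is being estimated. We handle this by removing a part of small rank from each $M_k$.

\emph{Step 1: counting scales.} Let $k_j$ be the least integer with $\bar s_j\le2^{k_j}$, and let $n_k$ be the number of indices $j$ with $\bar s_j>2^k$. Then $k_1\ge\cdots\ge k_m$, and
$$
n_k<j\iff k\ge k_j .
$$
For $k\ge k_j$ we have $2^kn_k\le s_1+\cdots+s_{n_k}\le j\bar s_j\le j2^{k_j}$. Hence $\sum_{k\ge k_j}n_k\le2j$. This sum is zero for $j=1$, so
\begin{equation}\label{count}
\sum_{k\ge k_j}n_k\le4(j-1),\qquad j=1,\ldots,m .
\end{equation}
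Put $z_j=w_j(4\bar s_j)$, which is nonincreasing in $j$. Since $w_j(\cdot)$ is nondecreasing,
\begin{equation}\label{zW}
z_j\le4W_j,\qquad\sum_{k\ge k_j}2^{-k}\bar s_j\,w_j(2^{k+2})\le8W_j .
\end{equation}
For the second inequality, integrate over the intervals $2^{k+2}\le u\bar s_j\le2^{k+3}$.

For $k\ge k_r$ we have $n_k<r$, and we put $\varepsilon_k=w_{n_k+1}(2^{k+2})$. We claim that
\begin{equation}\label{neps}
\sum_{k\ge k_r}n_k\varepsilon_k\le4\sum_{j\le r}z_j .
\end{equation}
This is trivial for $r=1$. For $r>1$, write $z_n=\sum_{i=n}^{r-1}\zeta_i$ for $1\le n<r$, with $\zeta_i\ge0$. If $n_k\ge1$, then $2^k<\bar s_{n_k}$, so $\varepsilon_k\le z_{n_k}$. By (\ref{count}) with $j=i+1$,
$$
\sum_{k\ge k_r}n_k\varepsilon_k\le\sum_{i=1}^{r-1}\zeta_i\sum_{k:\,n_k\le i}n_k\le4\sum_{i=1}^{r-1}i\zeta_i=4\sum_{j=1}^{r-1}z_j ,
$$
which proves (\ref{neps}).

\emph{Step 2: the truncated pieces.} For $k\ge k_r$, take a singular value decomposition of $M_k$, and replace each singular value by its minimum with $\sigma_{Kn_k+1}(M_k)$. Call the result $M_k''$, and let $M_k'=M_k-M_k''$. Since $\bar s_{n_k+1}\le2^k$, estimate (\ref{Mk}) gives
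\begin{equation}\label{split}
{\rm rank}\,M_k'\le Kn_k,\qquad\|M_k''\|\le C\varepsilon_k .
\end{equation}
Apply (\ref{dil}) to $M_k''$, using (\ref{split}) for $j\le n_k$ and (\ref{Mk}) for $j>n_k$:
$$
\|M_k''\|_{(r)}\le Cn_k\varepsilon_k+C\sum_{n_k<j\le r}2^{-k}\bar s_j\,w_j(2^{k+2}).
$$
By (\ref{zW}) and (\ref{neps}), the matrix $S=\sum_{k\ge k_r}M_k''$ satisfies $\|S\|_{(r)}\le C\sum_{j\le r}W_j$.

\emph{Step 3: the remainder.} Let $R=[Y,U]-S$. For each $j\le r$, formula (\ref{tele}) with $k=k_j$ gives
$$
R=L_{k_j}+\sum_{k\ge k_j}M_k'-\sum_{k_r\le k<k_j}M_k'' .
$$
By (\ref{count}) and (\ref{split}), the middle sum has rank at most $4K(j-1)$. Using (\ref{Lk}), the inequality $2^{k_j+1}<4\bar s_j$ and Lemma \ref{lem:std}(ii), we get
$$
\sigma_{5K(j-1)+1}(R)\le2z_j+C\sum_{k\ge k_r:\ n_k\ge j}\varepsilon_k .
$$
When we sum over $j\le r$, each $\varepsilon_k$ appears $n_k$ times. So (\ref{dil}), (\ref{neps}) and (\ref{zW}) give $\|R\|_{(r)}\le C\sum_{j\le r}W_j$. Adding the bounds for $R$ and $S$ proves the theorem.
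\end{proof}

\subsection{The Transfer Theorem}
\begin{theorem}\label{th:main}
Let $\psi$ and $\varphi$ be gauges on $\R^m$, and let $g:\Omega\to\R^m$ be equivariant with spectral operator $G$. Let $A,B\in\mathbb S^m$ have $\lambda(A),\lambda(B)\in\Omega$, and put $x=\lambda(A)$, $y=g(x)$ and $\gamma=\gamma(\psi)$.
\begin{itemize}
\item[{\rm (i)}] With $\omega_{x,y}$ defined by (\ref{orb}),
$$
\|G(A)-G(B)\|_\varphi\le\varphi\big(g(\lambda(B))-y\big)+C\omega_{x,y}^*\big(\gamma\|A-B\|_\psi\big).
$$
\item[{\rm (ii)}] Suppose that $\omega$ is nondecreasing and
\begin{equation}\label{hyp}
\varphi(g(u)-g(x))\le\omega(\psi(u-x))\qquad\mbox{for all }u\in\Omega .
\end{equation}
Then
\begin{equation}\label{concl}
\|G(A)-G(B)\|_\varphi\le C\omega^*\big(\gamma\|A-B\|_\psi\big).
\end{equation}
\item[{\rm (iii)}] If (\ref{hyp}) holds with $\omega(t)=Lt^\alpha$, $0<\alpha<1$, then
$$
\|G(A)-G(B)\|_\varphi\le\frac{C\gamma^\alpha}{1-\alpha}\,L\,\|A-B\|_\psi^\alpha .
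$$
\end{itemize}
\end{theorem}
\begin{proof}
By orthogonal invariance we may assume $A=X$, so that $G(A)=Y$. Write $B=U\Diag(\lambda(B))U^T$ with $U$ orthogonal, and put $A'=UXU^T$ and $\tau=\|A-B\|_\psi$. By Lemma \ref{lem:std}(iii),
\begin{equation}\label{comm}
\|B-A'\|_\psi=\psi(\lambda(B)-x)\le\tau,\qquad\|G(B)-G(A')\|_\varphi=\varphi(g(\lambda(B))-y).
\end{equation}
Moreover
$$
A-A'=[X,U]U^T,\qquad G(A)-G(A')=[Y,U]U^T .
$$
Thus $s=\sigma([X,U])$ satisfies $\psi(s)\le2\tau$. If $s=0$, then $A=A'$ and (i) follows from (\ref{comm}). Otherwise Theorem \ref{th:maj} and Lemma \ref{lem:match} give
$$
\|[Y,U]\|_\varphi\le C\int_1^\infty\varphi\big(w_1(u\bar s_1),\ldots,w_m(u\bar s_m)\big)\frac{du}{u^2}
\le C\omega_{x,y}^*(2\psi(\bar s))\le C\omega_{x,y}^*(4\gamma\tau).
$$
With (\ref{star}) and (\ref{comm}), this proves (i).

Taking $u=\pi x$ in (\ref{hyp}) shows that $\omega_{x,y}\le\omega$. Taking $u=\lambda(B)$ bounds the first term in (i) by $\omega(\tau)\le\omega^*(\gamma\tau)$. This proves (ii), and (iii) is a special case.
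\end{proof}

\begin{remark}
Hypothesis (\ref{hyp}) is needed only at the point $x$, so the theorem transfers calmness estimates as well as uniform ones. For separable $g$, the choice $\psi=\varphi=l_\infty$ recovers (\ref{AP}), and the choice $\psi=l_p$, $\varphi=l_{p/\alpha}$ recovers the Schatten estimate of \cite{AP2}.
\end{remark}

The Hardy constant can be dropped if one asks only for bounds on individual singular values. This is relevant for the nuclear norm. For separable maps from $l_1$ to $l_{1/\alpha}$, the next statement is the weak-type estimate of \cite{AP2}.

\begin{proposition}\label{prop:weak}
Let $f_j=\varphi(e_1+\cdots+e_j)$. Under the assumptions of Theorem \ref{th:main}(iii), for every gauge $\psi$,
$$
\max_{1\le j\le m}f_j\,\sigma_j(G(A)-G(B))\le C_\alpha L\,\|A-B\|_\psi^\alpha .
$$
\end{proposition}
\begin{proof}
Keep the notation of the two preceding proofs. By (\ref{comm}), $f_j\sigma_j(G(B)-G(A'))\le L\tau^\alpha$, so we may assume $s\ne0$. Fix $j$, and put $i_l=\lceil j/(l+1)^2\rceil$ for $l\ge0$. Then
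$$
\sum_{l\ge0}(i_l-1)\le2(j-1),\qquad f_j\le(l+1)^2f_{i_l},\qquad\bar s_{i_l}\le(l+1)^2\bar s_j .
$$
We have $\bar s_j\psi(e_1+\cdots+e_j)\le\psi(s)\le2\tau$. Lemma \ref{lem:match}, applied to $t=2^{k_j+l+2}(e_1+\cdots+e_{i_l})$, therefore gives
$$
f_{i_l}\,w_{i_l}(2^{k_j+l+2})\le L(2^{l+5}\tau)^\alpha .
$$
Use (\ref{tele}) with $k=k_j$. Estimate $L_{k_j}$ by (\ref{Lk}) with index $j$, and $M_{k_j+l}$ by (\ref{Mk}) with index $i_l$. After adding $G(A')-G(B)$, Lemma \ref{lem:std}(ii) yields
$$
f_j\,\sigma_{4K(j-1)+1}(G(A)-G(B))\le CL\tau^\alpha\sum_{l\ge0}(l+1)^42^{-l(1-\alpha)} .
$$
For an arbitrary index $i$, take $j=\lceil i/(4K)\rceil$ and use $f_i\le4Kf_j$.
\end{proof}

Spectral operators are also defined on $\R^{m\times n}$, $m\le n$. Here $\Omega$ is invariant under signed permutations, $g$ commutes with them, and $G(A)$ is obtained by replacing $\sigma(A)$ by $g(\sigma(A))$ in a singular value decomposition of $A$; see \cite{DSST18}.

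\begin{corollary}
In the rectangular setting, (\ref{hyp}) at $x=\sigma(A)$ implies (\ref{concl}) for every $B$ with $\sigma(B)\in\Omega$.
\end{corollary}
\begin{proof}
Let $A'$ have the singular vectors of $B$ and the singular values $x$, and put $y=g(x)$. As in (\ref{comm}), it suffices to estimate $G(A)-G(A')$. Associate with each $M\in\R^{m\times n}$ the symmetric matrix $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, in which every singular value of $M$ occurs twice. The matrices associated with $A$ and $G(A)$ are simultaneously diagonalizable, with eigenvalues $\hat x=(x,-x,0)$ and $\hat y=(y,-y,0)$. The same is true for $A'$ and $G(A')$. Let $\hat w_j$ be the matching moduli of $(\hat x,\hat y)$ and let $s=\sigma(A-A')$. Theorem \ref{th:maj} in dimension $m+n$ gives
$$
\sigma(G(A)-G(A'))\prec_wC\Big(\int_1^\infty\hat w_j(2u\bar s_j)\frac{du}{u^2}\Big)_{j\le m}.
$$
It remains to prove the analogue of Lemma \ref{lem:match}: for $t_1\ge\cdots\ge t_m\ge0$, the vector $v=(\hat w_j(t_j))_{j\le m}$ satisfies $\varphi(v)\le8\,\omega(2\psi(t))$.

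Choose disjoint pairs for $(\hat x,\hat y)$ as in (\ref{pairs}), and divide them into four classes. The pairs inside the first block form one class, and those inside the second block form another. Each of these two classes defines a permutation of $\R^m$. For any other pair $\{a,b\}$ we have $\hat x_a\hat x_b\le0$. Label it so that $|\hat y_a|\ge|\hat y_b|$. Then
$$
|\hat x_a|\le|\hat x_a-\hat x_b|,\qquad 2|\hat y_a|\ge|\hat y_a-\hat y_b|>0 .
$$
Classify these pairs according to whether $a$ lies in the first or the second block. Each of these two classes defines a sign change of the corresponding coordinates of $\R^m$. All four signed permutations move $x$ by at most $2\psi(t)$ in the norm $\psi$. By (\ref{hyp}) and the triangle inequality, $\varphi(v_1,0,v_3,0,\ldots)\le4\,\omega(2\psi(t))$, which gives the required bound.
\end{proof}

\section{Optimality of $\gamma(\psi)$ and $\omega^*$}\label{S4}
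\subsection{The Exact Order of the H\"older Constant}
For $0<\alpha<1$, let $\Lambda_\alpha(\psi)$ be the least $\Lambda$ with the following property. Whenever $\varphi$ is a gauge and $g:\R^m\to\R^m$ is equivariant with $\varphi(g(u)-g(v))\le\psi(u-v)^\alpha$ for all $u,v$, one has
$$
\|G(A)-G(B)\|_\varphi\le\Lambda\|A-B\|_\psi^\alpha\qquad\mbox{for all }A,B\in\mathbb S^m .
$$
Our lower bound uses a finite Hankel construction, in the spirit of the finite rank counterexamples in \cite[Sections 8 and 9]{AP2}.

\begin{lemma}\label{lem:hankel}
For every $n\ge1$ there are $A_\pm\in\mathbb S^n$ with spectra in $[-1,1]$ and $A_+-A_-=e_1e_1^T$, and a function $h_n$ on $[-1,1]$, such that $|h_n|\le C_\alpha$, $|h_n(t)-h_n(t')|\le C_\alpha|t-t'|^\alpha$ and
$$
(j^{-\alpha})_{j\le n}\prec_w\frac4{1-\alpha}\,\sigma\big(h_n(A_+)-h_n(A_-)\big).
$$
\end{lemma}
\begin{proof}
Let $E$ be the adjacency matrix of the path on $n$ vertices, and put $A_\pm=(E\pm e_1e_1^T)/2$. Absolute row sums are at most $1$, so the spectra lie in $[-1,1]$. Extend $u\in\R^n$ to $\mathbb Z$ by the rules $u_{1-i}=\pm u_i$ and $u_{2n+2-i}=-u_i$. Then $(A_\pm u)_i=(u_{i-1}+u_{i+1})/2$, and the Chebyshev polynomials $T_k$ satisfy $(T_k(A_\pm)u)_i=(u_{i-k}+u_{i+k})/2$. For $1\le i,k\le n$, the only term that depends on the sign is $u_{i-k}=\pm u_{k+1-i}$ with $i\le k$. Hence
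$$
T_k(A_+)-T_k(A_-)=J_k\qquad(1\le k\le n),
$$
where $J_k$ has ones in the positions $i+j=k+1$ and zeros elsewhere.

Put $q_1=T_1$, and $q_k=T_k-T_{k-2}$ for $k\ge4$. In the latter case $q_k(\cos\theta)=-2\sin\theta\sin(k-1)\theta$. Thus $|q_k|\le2$ and $|q_k'|\le4k$ on $[-1,1]$. Define
$$
h_n=\sum_{k\in\{1,4,16,\ldots\},\ k\le n}k^{-\alpha}q_k .
$$
Summing geometric series over these $k$, we get $|h_n|\le C_\alpha$ and
$$
|h_n(t)-h_n(t')|\le4\sum_kk^{-\alpha}\min\{1,k|t-t'|\}\le C_\alpha|t-t'|^\alpha .
$$
Let $\Gamma=h_n(A_+)-h_n(A_-)$. The matrices $J_k$ have disjoint supports, and no two powers of $4$ differ by $2$. So ${\rm Tr}(\Gamma J_k)=k^{1-\alpha}$ whenever $k\le n$ is a power of $4$. Since $J_k$ is a partial isometry of rank $k$, this gives $\|\Gamma\|_{(k)}\ge k^{1-\alpha}$. For every $r\le n$ it follows that
$$
\|\Gamma\|_{(r)}\ge(r/4)^{1-\alpha}\ge\frac{1-\alpha}4\sum_{j\le r}j^{-\alpha},
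$$
as required.
\end{proof}

\begin{theorem}\label{th:gamma}
For every $m$, every gauge $\psi$ on $\R^m$ and every $0<\alpha<1$,
$$
c_\alpha\,\gamma(\psi)^\alpha\le\Lambda_\alpha(\psi)\le\frac C{1-\alpha}\,\gamma(\psi)^\alpha .
$$
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th:main}(iii). Diagonal matrices show that $\Lambda_\alpha(\psi)\ge1$, so we may assume $\gamma=\gamma(\psi)\ge4$. Choose a nonincreasing $s\ge0$ with $\psi(s)=1$ and $\psi(\bar s)=\gamma$. Put $m_i=\lfloor s_i/\bar s_m\rfloor$, so that $\sum_im_i\le m$.

Let $v\in\R^m$ consist of the numbers $s_i/j$ with $1\le j\le m_i$, arranged in nonincreasing order and padded with zeros. For $t\ge\bar s_m$, exactly $\sum_i\lfloor s_i/t\rfloor$ entries of $v$ are at least $t$. Since $\sum_{i\le j}\lfloor2s_i/\bar s_j\rfloor\ge j$, we get $v_j\ge\bar s_j/2$ whenever $\bar s_j\ge2\bar s_m$. Thus $\bar s_j\le2v_j+2\bar s_m$ for all $j$. Also $(\bar s_m,\ldots,\bar s_m)\prec_ws$, and hence
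\begin{equation}\label{v}
\psi(v)\ge\gamma/2-1\ge\gamma/4 .
\end{equation}

For each $i$ with $m_i\ge1$, take the matrices $A_\pm^{(i)}$ of order $m_i$ from Lemma \ref{lem:hankel}. Choose numbers $b_i$ such that the intervals $[b_i-s_i,b_i+s_i]$ are at mutual distance at least $s_1$. Let
$$
A=\bigoplus_i\big(s_iA_+^{(i)}+b_iI\big),\qquad B=\bigoplus_i\big(s_iA_-^{(i)}+b_iI\big),
$$
both padded with zeros to order $m$. Then $\|A-B\|_\psi\le\psi(s)=1$. On the $i$-th interval define $h(t)=s_i^\alpha h_{m_i}((t-b_i)/s_i)$. This function is $\alpha$-H\"older with constant $C_\alpha$ on the union of the intervals, and it extends to $\R$ with the same constant. Weak majorization is preserved by concatenation, so
$$
v^\alpha\prec_w\frac4{1-\alpha}\,\sigma(h(A)-h(B)).
$$
Take $\varphi(u)=\psi(|u|^{1/\alpha})^\alpha$ and $g(u)=C_\alpha^{-1}(h(u_1),\ldots,h(u_m))$. Then $\varphi(g(u)-g(u'))\le\psi(u-u')^\alpha$ for all $u,u'$, while $\|G(A)-G(B)\|_\varphi\ge c_\alpha\psi(v)^\alpha$. Now apply (\ref{v}).
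\end{proof}

\begin{corollary}
Fix $0<\alpha<1$. For gauges $\psi_m$ on $\R^m$, the constants $\Lambda_\alpha(\psi_m)$ are bounded if and only if the constants $\gamma(\psi_m)$ are bounded. This holds for the Schatten $p$-norms with $1<p\le\infty$. For the nuclear norm, $\Lambda_\alpha$ has exact order $(1+\ln m)^\alpha$.
\end{corollary}

\subsection{General Moduli and the Lipschitz Case}
\begin{theorem}\label{th:omega}
Let $m\ge2$ and $n=\lfloor m/2\rfloor$.
\begin{itemize}
\item[{\rm (i)}] Let $\omega$ be nondecreasing with $\omega(t)/t$ nonincreasing, and let $\tau>0$. There are an equivariant $g:\R^m\to\R^m$ with $\|g(u)-g(v)\|_1\le\omega(\|u-v\|_\infty)$ for all $u,v$, and $A,B\in\mathbb S^m$ with $\|A-B\|=\tau$, such that
$$
\|G(A)-G(B)\|_{l_1}\ge\frac\tau{16}\int_\tau^{2^n\tau}\frac{\omega(t)}{t^2}\,dt .
$$
The right-hand side tends to $\omega^*(\tau)/16$ as $m\to\infty$.
\item[{\rm (ii)}] Let $\psi,\varphi$ be gauges with $\psi(e_1)=\varphi(e_1)=1$, and put $\kappa=\max_{u\ne0}\varphi(u)/\psi(u)$. There is an equivariant map on $\R^m$, $1$-Lipschitz from $\psi$ to $\varphi$, whose spectral operator has Lipschitz constant at least $\kappa/192$.
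\end{itemize}
\end{theorem}
\begin{proof}
(i) For $1\le k\le n$ put $d_k=2^k\tau$. Let $a_1=\omega(d_1)$, and $a_k=\omega(d_k)-\omega(d_{k-1})$ for $k\ge2$. Choose a decreasing $x\in\R^m$ with $x_{2k-1}-x_{2k}=d_k$ and with all other consecutive gaps at least $d_n$. Put $\rho(u)=\min_\pi\|u-\pi x\|_\infty$.

Let $\theta_k$ equal $1$ on $[0,d_k/8]$, equal $0$ on $[d_k/4,\infty)$, and be affine in between. Let $\epsilon_k(t)$ equal $1$ if $|t-x_{2k-1}|<d_k/2$, equal $-1$ if $|t-x_{2k}|<d_k/2$, and vanish otherwise. Define the equivariant maps
$$
g^k(u)=\theta_k(\rho(u))\,\big(\epsilon_k(u_1),\ldots,\epsilon_k(u_m)\big),\qquad g=\frac1{32}\sum_{k=1}^na_kg^k .
$$
If $\|u-\pi x\|_\infty<d_k/2$, then $(\epsilon_k(u_a))_a=\pi(e_{2k-1}-e_{2k})$. In particular $\|g^k\|_1\le2$ everywhere.

Let $t=\|u-v\|_\infty>0$. The indices with $d_k\le4t$ contribute at most $4\omega(4t)\le16\omega(t)$ to $\sum_ka_k\|g^k(u)-g^k(v)\|_1$. Suppose that $d_k>4t$. Then either $\rho(u),\rho(v)\ge d_k/4$, or $u$ and $v$ are at distance less than $d_k/2$ from the same point $\pi x$. In both cases
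$$
\|g^k(u)-g^k(v)\|_1=2|\theta_k(\rho(u))-\theta_k(\rho(v))| .
$$
The intervals $[d_k/8,d_k/4]$ have disjoint interiors and $\rho$ is $1$-Lipschitz, so
$$
\sum_kd_k|\theta_k(\rho(u))-\theta_k(\rho(v))|\le8t .
$$
Since $a_k\le\omega(d_k)\le d_k\omega(t)/t$, the indices with $d_k>4t$ also contribute at most $16\omega(t)$. Hence $g$ has modulus $\omega$.

Let $A=\Diag\,x$, and obtain $B$ from $A$ by rotating each coordinate plane $(2k-1,2k)$ through an angle with sine $\beta_k\in[0,1]$. Two projections onto lines at this angle have a difference with eigenvalues $\pm\beta_k$. So the $k$-th blocks of $A-B$ and $G(A)-G(B)$ have eigenvalues
\begin{equation}\label{blocks}
\pm d_k\beta_k\qquad\mbox{and}\qquad\pm a_k\beta_k/16,
\end{equation}
respectively. With $\beta_k=2^{-k}$ we have $\|A-B\|=\tau$, and summation by parts gives
$$
\|G(A)-G(B)\|_{l_1}=\frac18\sum_{k=1}^n2^{-k}a_k\ge\frac1{16}\sum_{k=1}^n2^{-k}\omega(d_k)\ge\frac\tau{16}\int_\tau^{2^n\tau}\frac{\omega(t)}{t^2}\,dt .
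$$

(ii) Use the same construction with $\omega(t)=t$, so that $a_k\ge d_k/2$. The map $g$ is $1$-Lipschitz from $\psi$ to $\varphi$, because $\|\cdot\|_\infty\le\psi$ and $\varphi\le\|\cdot\|_1$. Let $u\ge0$ be nonincreasing and nonzero with $\varphi(u)=\kappa\psi(u)$, scaled so that $u_1\le\tau$. Take $\beta_k=u_k/d_k$. By (\ref{blocks}) and $m\le3n$,
$$
\|A-B\|_\psi\le2\psi(u),\qquad\|G(A)-G(B)\|_\varphi\ge\frac1{32}\varphi(u_1,\ldots,u_n,0,\ldots,0)\ge\frac{\varphi(u)}{96}.
$$
Dividing gives (ii).
\end{proof}

\begin{remark}
For $\psi=l_p$ with $1<p<\infty$, the order $\kappa$ in (ii) is exact. Let $g$ be $1$-Lipschitz from $\psi$ to $\varphi$. Testing transpositions gives $|y_a-y_b|\le2|x_a-x_b|$. So, in the proof of Theorem \ref{th:main}, $G(A)-G(A')=h(A)-h(A')$ for a $2$-Lipschitz function $h$ on $\R$. By \cite{PS}, its Schatten $p$-norm is at most a constant, depending only on $p$, times that of $A-A'$. Together with (\ref{comm}), this bounds the Lipschitz constant of $G$ by $C_p\kappa$.
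\end{remark}

\section{Stability of the Projection onto the Norm Cone $\K$}\label{S5}
Let $\vartheta$ be any gauge and $\K={\rm epi}\,\|\cdot\|_\vartheta$. Write the Euclidean projection onto ${\rm epi}\,\vartheta$ as $\Pi_{{\rm epi}\,\vartheta}(u,t)=(g_t(u),p_t(u))$. By uniqueness of the projection, $g_t$ is equivariant and $p_t$ is permutation invariant. If $G_t$ is the spectral operator of $g_t$, then
\begin{equation}\label{proj}
\Pi_\K(A,t)=\big(G_t(A),\,p_t(\lambda(A))\big).
\end{equation}
This is shown in the first part of the proof of \cite[Proposition 3.1]{ZZZ}, which uses no differentiability; see also \cite{CB}. We measure pairs by
$$
\psi(u,t)=\max\{\psi(u),|t|\},\qquad\|(A,t)\|_\psi=\max\{\|A\|_\psi,|t|\}.
$$

\subsection{General Norm Cones}
\begin{theorem}\label{th:cone}
Let $\vartheta,\psi,\varphi$ be gauges, and let $D\subset\R^m\times\R$ be invariant under permutations of the first $m$ coordinates. Suppose that $\omega$ is nondecreasing and
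$$
\varphi\big(\Pi_{{\rm epi}\,\vartheta}(\zeta)-\Pi_{{\rm epi}\,\vartheta}(\zeta')\big)\le\omega(\psi(\zeta-\zeta'))\qquad\mbox{for all }\zeta,\zeta'\in D .
$$
Then, for $z=(A,t)$ and $z'=(B,t')$ with $(\lambda(A),t),(\lambda(B),t')\in D$,
$$
\|\Pi_\K(z)-\Pi_\K(z')\|_\varphi\le C\omega^*\big(\gamma(\psi)\|z-z'\|_\psi\big).
$$
In particular, for $0<\alpha<1$, the $\alpha$-H\"older constants of the two projections on these sets agree up to the factor $C\gamma(\psi)^\alpha/(1-\alpha)$.
\end{theorem}
\begin{proof}
Let $A'$ have the ordered eigenvectors of $B$ and the eigenvalues of $A$, and put $\tau=\|z-z'\|_\psi$. By (\ref{proj}) and Lemma \ref{lem:std}(iii), $\|\Pi_\K(A',t)-\Pi_\K(z')\|_\varphi\le\omega(\tau)$. The projections of $(A,t)$ and $(A',t)$ have the same scalar part, and $\|A-A'\|_\psi\le2\tau$. Apply Theorem \ref{th:main}(ii) to $g_t$ on $\Omega=\{u:(u,t)\in D\}$, and use (\ref{star}). The reverse comparison of H\"older constants follows by restriction to diagonal matrices.
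\end{proof}

The next estimate has no hypothesis. For every norm cone, it bounds the part of the error that is caused by the motion of eigenvectors.

\begin{theorem}\label{th:uncond}
Let $1<q<\infty$ and $\varphi(u)=\vartheta(|u|^q)^{1/q}$. If $\Pi_\K(A,t)=(\widetilde A,p)$ and $\Pi_\K(B,t')=(\widetilde B,p')$, then
$$
0\le\|\widetilde A-\widetilde B\|_\varphi-\varphi\big(\lambda(\widetilde A)-\lambda(\widetilde B)\big)\le Cq\,p^{1/q}\,\|A-B\|^{1-1/q}.
$$
\end{theorem}
\begin{proof}
The first inequality is Lemma \ref{lem:std}(iii). Let $x=\lambda(A)$ and $y=g_t(x)$. Apply the firm nonexpansiveness of $\Pi_{{\rm epi}\,\vartheta}$ to $(x,t)$ and to its image under a transposition. This gives
$$
(y_a-y_b)^2\le(y_a-y_b)(x_a-x_b).
$$
Hence $y$ is nonincreasing, so $y=\lambda(\widetilde A)$. Likewise $g_{t'}(\lambda(B))=\lambda(\widetilde B)$. It also follows that $\|\pi y-y\|_\infty\le\|\pi x-x\|_\infty$ for every $\pi$. Since $\vartheta(\pi y-y)\le2p$, the function (\ref{orb}) with $\psi=l_\infty$ satisfies
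$$
\omega_{x,y}(\delta)\le(2p)^{1/q}\delta^{1-1/q}.
$$
With $A'$ as in the previous proof, Theorem \ref{th:main}(i) gives $\|\widetilde A-G_t(A')\|_\varphi\le Cq\,p^{1/q}\|A-B\|^{1-1/q}$. Finally, $\|G_t(A')-\widetilde B\|_\varphi=\varphi(\lambda(\widetilde A)-\lambda(\widetilde B))$.
\end{proof}

\subsection{The Nuclear Norm Cone}
For $\vartheta=l_1$ the eigenvalue term can be estimated explicitly.
\begin{corollary}
Let $\K$ be the nuclear norm cone. With the notation of Theorem \ref{th:uncond} and $\delta=\max\{\|A-B\|,|t-t'|\}$,
$$
|p-p'|\le2\delta,\qquad\|\widetilde A-\widetilde B\|_{l_q}\le Cq\,(p+p')^{1/q}\delta^{1-1/q}\qquad(1<q<\infty).
$$
\end{corollary}
\begin{proof}
By the formula recalled in \cite[Section 5.1]{ZZZ}, $g_t(u)_a={\rm sgn}(u_a)(|u_a|-\mu)_+$ and $p_t(u)=t+\mu$, where $\mu$ is the least nonnegative number with $\sum_a(|u_a|-\mu)_+\le t+\mu$. Let $\mu$ and $\mu'$ correspond to $(\lambda(A),t)$ and $(\lambda(B),t')$. Then $\mu+\delta$ satisfies the inequality defining $\mu'$, and conversely, so $|\mu-\mu'|\le\delta$. Thus $|p-p'|\le2\delta$ and $\|\lambda(\widetilde A)-\lambda(\widetilde B)\|_\infty\le2\delta$. Also $\|\lambda(\widetilde A)-\lambda(\widetilde B)\|_1\le p+p'$. The $l_q$-norm of this difference is therefore at most $(p+p')^{1/q}(2\delta)^{1-1/q}$, and Theorem \ref{th:uncond} applies.
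\end{proof}

\section{Conclusion}\label{S6}
A stability estimate for a spectral operator, between any two norms given by symmetric gauge functions, can be checked on vectors. The price is the transform $\omega\mapsto\omega^*$ and the Hardy constant of the input norm, and both are necessary. In particular, with errors measured in a Schatten $p$-norm, $1<p\le\infty$, the projection onto any of the cones $\K$ has the same $\alpha$-H\"older constants as its vector counterpart, up to a factor depending only on $p$ and $\alpha\in(0,1)$. We have not tried to optimize the absolute constant. It remains open whether the remainders in the semismoothness expansion of $\Pi_\K$ obey a similar dimension-free principle. Such a result would allow Newton methods for Problem (\ref{P}) to be analyzed in the norm that defines the cone.

\end{document}
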